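# Dimension-Free Membership Privacy for Exact Two-Sided p-Values in Balanced Studies

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the standard models, the exact means of $m$ biomarkers reveal who took part in a study of $n$ people once $m$ is much larger than $n$. The usual remedy is noise, which small biomedical studies can rarely afford. We show that p-values, published without noise, can obey a different law.

Consider $n$ independent participants, half of them cases. For each biomarker, the study publishes only an exact two-sided rank or permutation p-value with at most $n^3$ possible values. The adversary knows the population and the victim's profile, but no other profile, and must tell a participant from a non-participant with the same disease status. We prove that, for arbitrary case and control distributions, its advantage is $O(\ln n\,\sqrt{m_{\rm eff}/n})$, where
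$$m_{\rm eff}=\sum_{j}\min\{1,\ \rho_j^2+nd_j^2\}.$$
Here $d_j$ is the effect size of biomarker $j$, and $\rho_j$ is its maximal correlation with all the others. The bound has no other dependence on $m$.

Two attacks show that the scale $m_{\rm eff}\approx n$ is right in the worst case, up to a factor $\ln^2n$. The effect term is unavoidable for every mechanism, noisy or not, that keeps a constant fraction of the local power of a two-sided test. The dependence term is unavoidable for such mechanisms when they apply one symmetric rule to each biomarker separately. We also show that exactness is needed. For example, on independent Gaussian biomarkers with no effect, the t-test loses its privacy at $m\approx n^4$.

**Keywords:** Health privacy; Membership inference; Permutation tests; Noiseless privacy

## 1. INTRODUCTION

A biomarker study measures many quantities on few people and publishes a summary of each. Homer et al. [12] showed that these summaries can reveal who participated. For exact means, the attack becomes possible when the number $m$ of biomarkers reaches the order of the number $n$ of participants [22]. Noise of constant size postpones it to $m\approx n^2$, and in general no further [4, 7].

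Backes, Berrang, Humbert and Manoharan [1] examined this threat for microRNA expressions, where a disease group may have fewer than twenty members. Differentially private noise stopped their attacks but badly distorted the statistics. They therefore tried a non-perturbative defense, which hides some means and publishes the rest unchanged, and found that it protects little. They mention p-values as another commonly published statistic but do not analyze them. They leave correlated biomarkers and general noisy releases as open questions.

Behind their work lies a basic question. *Can a study publish a useful, unperturbed statistic for every biomarker and still protect its participants? If so, what limits the release, in place of $m$?* We answer this for two-sided p-values in studies with equally many cases and controls.

**Contributions.** Our main result is Theorem 5. Suppose that each biomarker is reported through an exact two-sided test with at most $n^3$ possible outcomes, such as the Wilcoxon test on continuous data. An adversary who knows the population and the victim's profile, but no other profile, then has power $\beta$ and false-positive rate $\alpha$ satisfying
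$$\beta-\alpha\ \le\ C\ln n\,\sqrt{m_{\rm eff}/n}.$$
The participants must be independent. The biomarkers may have any marginal laws, any dependence and any association with the disease. A biomarker is charged only for its effect and for its dependence on the others. In particular, any number of independent, unassociated biomarkers can be reported with no leakage at all.

Second, we show that both charges are necessary in the worst case. Theorem 1 attacks every mechanism that remains sensitive to weak effects, whatever noise it adds. For independent biomarkers, no such mechanism can therefore improve the worst-case threshold of the plain Wilcoxon table by more than a factor of order $\ln^2 n$. Theorem 2 shows that one weak factor shared by the biomarkers makes the dependence charge real, for symmetric rules applied to each biomarker separately.

Third, we show that among symmetric two-sided statistics with finitely many values, only exact tests are private for every $m$ and every continuous marginal law (Theorem 3). Theorem 4 gives the limiting ROC curve for the t-test on independent, unassociated Gaussian biomarkers.

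Our guarantee is an average over participants drawn from the population, and it is not differential privacy. For strongly dependent panels, $m_{\rm eff}$ is of order $m$. Corollary 2 shows that hiding can then help far more than it does for means.

**Organization.** Section 2 sets out the model. Section 3 presents the attacks, and Section 4 proves the privacy guarantee. Section 5 discusses earlier work, and Section 6 concludes.

## 2. PRELIMINARIES

This section describes the release, the adversary and the standard facts that we use. Throughout, $C$ is an absolute constant that may change between occurrences, and $|\cdot|$ is the Euclidean norm.

### 2.1 Studies and Exact Tests

Let $n\ge4$ be even. A label vector in $\{\pm1\}^n$ is *balanced* if its entries sum to zero. The study has fixed balanced labels $\ell$, with $+1$ for cases, and we put $u=\ell/\sqrt n$.

Participant $i$ contributes a profile $X^i=(X^i_1,\dots,X^i_m)$. Profiles are independent, with law $P_+$ for cases and $P_-$ for controls. We call the pair $(P_+,P_-)$ the *population*. The *column* of biomarker $j$ is $x_j=(X^1_j,\dots,X^n_j)$. A biomarker may be vector-valued, so it can stand for a whole gene set.

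Let $F_j$ be the average of the case and control laws of biomarker $j$. These two laws have densities $1\pm h_j$ with respect to $F_j$, where $|h_j|\le1$. The *effect size* $d_j$ is defined by
$$d_j^2=\int h_j^2\,dF_j .$$
This is within a factor of two of the squared Hellinger distance, so an effect becomes detectable when $nd_j^2$ is of order one.

The *maximal correlation* $\rho_j\in[0,1]$ is the smallest number such that, under both $P_+$ and $P_-$,
$$\operatorname{Var}\,\mathbb E[\phi(X_j)\mid X_{-j}]\le\rho_j^2\operatorname{Var}\phi(X_j)$$
for all square-integrable $\phi$. Here $X_{-j}$ is the rest of the profile. For Gaussian profiles, $\rho_j$ is the multiple correlation coefficient.

**Definition 1 (Effective number of biomarkers).** Put $\kappa_j=\min\{1,\rho_j^2+nd_j^2\}$ and $m_{\rm eff}=\sum_{j=1}^m\kappa_j$.

**Definition 2 (Exact two-sided test).** Let $\tau(x,\sigma)$ be a measurable function of a column $x$ and a balanced label vector $\sigma$, taking finitely many values. It is an *exact two-sided test for $F$* if it has these three properties.

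- **(T1) Symmetry.** Applying the same permutation to $x$ and $\sigma$ leaves $\tau$ unchanged.
- **(T2) Two-sidedness.** $\tau(x,-\sigma)=\tau(x,\sigma)$.
- **(T3) Exactness.** There is a law $\pi$ such that, for $F^{\otimes n}$-almost every $x$, the value $\tau(x,\sigma)$ has law $\pi$ when $\sigma$ is a uniformly random balanced vector.

For real data with an atomless law, the two-sided Wilcoxon and Kolmogorov–Smirnov p-values qualify, with at most $n^2$ values. So does any rounding of the permutation p-value of a statistic satisfying (T1) and (T2), provided that distinct splits of the participants almost surely give distinct values of the statistic.

For discrete data, attach an independent uniform tag $U_i$ to each measurement and break ties by $|\sum_i\sigma_iU_i|$. The tags increase neither $d_j$ nor $\rho_j$.

The study publishes the *table* $Y=(Y_1,\dots,Y_m)$, where $Y_j=\tau_j(x_j,\ell)$, and nothing else.

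### 2.2 Threat Model

Fix a position $i$. The adversary knows the population, the labels and the mechanism. It receives the release and the victim's profile. Under $H_1$, this profile is $X^i$. Under $H_0$, it is an independent draw from $P_{\ell_i}$.

An attack has false-positive rate $\alpha$, power $\beta$ and *advantage* $\beta-\alpha$. Since the victim has the same disease status under both hypotheses, the advantage measures disclosure of participation. It does not count the ability to diagnose the victim from the profile.

We define the *leakage* of the table as $\mathcal L=\max_i I(X^i;Y)$, measured in nats. The mutual information $I(X^i;Y)$ is the Kullback–Leibler divergence of $H_1$ from $H_0$. By Pinsker's inequality, every attack satisfies
$$\beta-\alpha\le\sqrt{\mathcal L/2}.\tag{1}$$

We also consider an adversary who holds some other profiles. A *$q$-random set* $S\subseteq\{1,\dots,n\}$ contains each index independently with probability $q$, and is independent of the data. If the adversary also holds the profiles $X^{S\setminus\{i\}}$, then (1) holds with
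$$\mathcal L_q=\max_i\ \mathbb E_S\, I\big(X^i;Y\mid X^{S\setminus\{i\}}\big)$$
in place of $\mathcal L=\mathcal L_0$. The attacks of Section 3 use no other profiles.

### 2.3 Analytic Tools

Every $f\in L^2(F^{\otimes n})$ has an orthogonal Efron–Stein decomposition $f=\sum_Tf_T$, with $\mathbb E[f\mid x_S]=\sum_{T\subseteq S}f_T$ [20, Chapter 8]. For an $\eta$-random set $S$, this gives
$$\mathbb E_S\big\|\mathbb E[f\mid x_S]\big\|_2^2=\sum_T\eta^{|T|}\|f_T\|_2^2.\tag{2}$$
When $F$ is uniform on $\{\pm1\}$, Bonami's hypercontractive inequality [20, Chapter 9] states that
$$\sum_T\eta^{|T|}\|f_T\|_2^2\le\|f\|_{1+\eta}^2\qquad(0\le\eta\le1).\tag{3}$$

A square-integrable function $\phi$ of a standard Gaussian vector $\xi\in\mathbb R^n$ is the orthogonal sum of its Hermite components $\phi_k$ of degree $k$. These satisfy [20, Chapter 11]
$$\mathbb E\,\phi_k\big(aw+\sqrt{1-a^2}\,\xi\big)=a^k\phi_k(w),\qquad\sum_i\|\partial_i\phi_k\|_2^2=k\|\phi_k\|_2^2.\tag{4}$$

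## 3. MEMBERSHIP INFERENCE ATTACKS

This section identifies three ways in which a table leaks: through effects, through dependence, and through inexact tests. The first two attacks use only a vector of *flags* $\psi\in\{0,1\}^m$, such as the indicators of $p\le0.05$.

### 3.1 Weak Effects

Fix $a\in[0,1]^m$. For $s\in\{-1,0,1\}^m$, let $\mathcal G(s,a)$ be the population with independent unit-variance Gaussian biomarkers whose case and control means are $\pm s_ja_j/\sqrt n$. It has $\rho_j=0$ and $h_j(z)=\tanh(s_ja_jz/\sqrt n)$, so $nd_j^2\le2a_j^2$.

A *mechanism* is any randomized map from the whole dataset to flags. We call it *$c$-sensitive at $a$* if there is a level $\alpha_0$ such that, under every $\mathcal G(s,a)$ and for every $j$,
$$\Pr[\psi_j=1]\le\alpha_0\ \text{ if }s_j=0,\qquad\Pr[\psi_j=1]\ge\alpha_0+ca_j^2\ \text{ if }s_j\ne0.$$
The ordinary two-sided z-test at a fixed level gains power of order $a_j^2$. Sensitivity asks for a constant fraction of that gain.

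**Theorem 1.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $0<c\le1$, $\max_ja_j\le c_0\sqrt c$ and $|a|^2\ge n$. For every mechanism that is $c$-sensitive at $a$, there are a population $\mathcal G(s,a)$, a position $i$ and an attack with*
$$\beta\ge c_1c^2,\qquad\alpha\le\exp\Big(-\frac{c^2|a|^2}{32n}\Big).$$

*Proof.* Draw the $s_j$ independently, equal to $0$ with probability $1/2$ and to each of $\pm1$ with probability $1/4$. The columns are $x_j=s_ja_ju+\xi_j$, with independent standard Gaussian vectors $\xi_j$. Put
$$Z_j=\langle u,x_j\rangle,\qquad L_j=e^{-a_j^2/2}\cosh(a_jZ_j),$$
and let $L_j'$ be the derivative of $L_j$ in $a_j$ at fixed $Z_j$.

Given the data $x$ and the flags, the $s_j$ are independent, with
$$\mathbb E[s_j^2\mid x]=\frac{L_j}{1+L_j},\qquad\hat s_j:=\mathbb E[s_j\mid x]=\frac{L_j}{1+L_j}\tanh(a_jZ_j).$$
It follows that $\mathbb E[s_j\langle u,\xi_j\rangle\mid x]=L_j'/(1+L_j)$. Sensitivity gives
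$$ca_j^2\le\mathbb E[\psi_j\mid s_j\ne0]-\mathbb E[\psi_j\mid s_j=0]=\mathbb E\Big[\psi_j\,\frac{2(L_j-1)}{1+L_j}\Big].$$
Since $L_j$ is even in $a_j$, Taylor's theorem gives $|a_jL_j'-2(L_j-1)|\le Ca_j^4e^{2|Z_j|}$. For small enough $c_0$ we conclude that
$$\mathbb E\big[a_js_j\psi_j\langle u,\xi_j\rangle\big]\ge ca_j^2-Ca_j^4\ge ca_j^2/2.\tag{5}$$

The attack subtracts the group mean from the victim's profile, obtaining a vector $\zeta$. It declares membership if
$$T_i:=\ell_i\sum_ja_js_j\psi_j\zeta_j\ \ge\ t:=\frac{c|a|^2}{4\sqrt n}.$$
Under $H_0$, given $s$ and $\psi$, the score is centered Gaussian with variance at most $|a|^2$. This gives the bound on $\alpha$ for every $s$ and $i$.

Under $H_1$, let $i$ be uniformly random. Then (5) gives $\mathbb ET_i\ge2t$. For the second moment, write
$$T_i=\ell_i\sum_ja_j\psi_j\hat s_jX^i_j+\ell_i\sum_ja_j\psi_j(s_j-\hat s_j)X^i_j-\frac1{\sqrt n}\sum_ja_j^2s_j^2\psi_j.$$
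The last term has absolute value at most $|a|^2/\sqrt n$. By conditional independence, the middle term has second moment at most $2|a|^2\le2|a|^4/n$.

For the first term, let $M$ be the matrix with columns $a_jx_j$. Since $|\hat s_j|\le a_j|Z_j|$, the squares of the first terms, summed over $i$, are at most
$$\|M\|^2\sum_ja_j^2Z_j^2=\|M\|^2\,|M^{\mathsf T}u|^2\le\|M\|^4.$$
The matrix with columns $a_j\xi_j$ has expected operator norm at most $C(|a|+\sqrt n)$ by Chevet's inequality [24]. This norm is a $1$-Lipschitz function of the Gaussian entries. The matrix with columns $s_ja_j^2u$ has norm at most $|a|$. Gaussian concentration now gives $\mathbb E\|M\|^4\le C|a|^4$.

Altogether, $\mathbb ET_i^2\le C|a|^4/n\le Ct^2/c^2$. By Cauchy–Schwarz,
$$t\le\mathbb E\big[T_i\mathbf 1_{T_i\ge t}\big]\le\big(\mathbb ET_i^2\cdot\Pr[T_i\ge t]\big)^{1/2}.$$
The power averaged over $s$ and $i$ is thus at least $c_1c^2$, and some $s$ and $i$ attain this. ∎

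Effects that are each far too weak to discover therefore expose participants once $\sum_ja_j^2\gg n$, and noise that preserves sensitivity does not prevent it.

### 3.2 Correlated Biomarkers

Let $\mathcal F(a)$ be the population in which, for cases and controls alike,
$$X_j=a_jW+\sqrt{1-a_j^2}\,N_j,$$
where $W,N_1,\dots,N_m$ are independent standard Gaussians. It has $d_j=0$. It also has $\rho_j\le a_j$, because $X_j$ is independent of the other biomarkers given $W$.

A *columnwise rule* flags each biomarker independently with probability $\phi(x_j)$. Here $\phi:\mathbb R^n\to[0,1]$ is invariant under the permutations of participants that preserve or exchange the two groups. Its *curvature* is
$$b=\mathbb E\big[\phi(\xi)(\langle u,\xi\rangle^2-1)\big],\qquad\xi\sim N(0,I_n).$$
Exchanging the groups sends $u$ to $-u$. Hence, uniformly in $n$ and $\phi$,
$$\mathbb E\phi(\xi\pm tu)=\mathbb E\big[\phi(\xi)e^{-t^2/2}\cosh(t\langle u,\xi\rangle)\big]=\mathbb E\phi(\xi)+bt^2/2+O(t^4).$$
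A rule of curvature $b>0$ is therefore $(b/4)$-sensitive when $\max_j a_j$ is small enough in terms of $b$.

The 5% Wilcoxon test is such a rule. Its normalized statistic and $\langle u,\xi\rangle$ are asymptotically jointly Gaussian with squared correlation $3/\pi$ [23, Chapters 13–14], so its curvature tends to a positive constant.

**Theorem 2.** *Consider a sequence of studies with $\max_ja_j\to0$ and $|a|^2/n\to\infty$, using columnwise rules of curvature at least a fixed $c>0$. On the population $\mathcal F(a)$, there is an attack with $\alpha\to0$ and $\beta\to1$.*

*Proof.* By symmetry, take $i=1$. Let $\Pi$ be the projection orthogonal to the vector $(a_j/\sqrt{1-a_j^2})_j$. The attack divides the victim's $j$th measurement by $\sqrt{1-a_j^2}$ and applies $\Pi$. This removes $W$ and leaves $\Pi N$, where $N$ is the victim's noise vector. It then computes
$$T=\langle\Pi N,v\rangle,\qquad v_j=a_j\psi_j.$$
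With $R=|a|/\sqrt n\to\infty$, it declares membership if $|T|>|a|\sqrt R$. Under $H_0$ we have $\mathbb ET^2\le|a|^2$, so $\alpha\to0$.

Under $H_1$, we have $T=\langle N,v\rangle+O_P(|a|)$, because $\Pi$ removes one fixed direction and $|v|\le|a|$. Let $w\in\mathbb R^n$ list the participants' values of $W$. Given $w$, the terms $a_jN_j\psi_j$ are independent, with variances at most $a_j^2$. Hence
$$T=\sum_ja_j\mu_j(w)+O_P(|a|),\qquad\mu_j(w)=\mathbb E[N_j\psi_j\mid w].$$
Gaussian integration by parts and (4) give
$$\mu_j(w)=\sqrt{1-a_j^2}\,\sum_{k\ge1}a_j^{k-1}\,\partial_1\phi_k(w).$$
This holds first for polynomial $\phi$, and then for all $\phi$ by continuity in $L^2$.

The symmetries of $\phi$ act transitively on the participants, so (4) gives $\|\partial_1\phi_k\|_2^2=k\|\phi_k\|_2^2/n$. We consider the terms of $\mu_j$ in turn.

- The term $k=1$ is constant.
- The function $\partial_1\phi_2(w)$ is centered Gaussian. Its variance is at least $c^2/n$, since $\|\phi_2\|_2\ge c/\sqrt2$ by Cauchy–Schwarz.
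- Once $a_j^2\le1/2$, the terms $k\ge3$ together have second moment at most $3a_j^4/n$.

Summing over $j$ with the triangle inequality in $L^2$, we obtain $T/|a|=t_0+G+o_P(R)$. Here $t_0$ is deterministic, and $G$ is centered Gaussian with standard deviation at least $cR/2$. The density of $G$ is $O(1/R)$, so $\Pr[\,|T|\le|a|\sqrt R\,]\to0$. ∎

For example, if all pairs of Gaussian biomarkers have the same correlation $r\to0$, the list of nominally significant biomarkers exposes the participants once $mr\gg n$.

### 3.3 Inexact Tests

Even without effects or dependence, a large enough table leaks unless the test is exact. In this subsection and the lemmas of Section 4, $x$ is a single column and $x_i$ is its $i$th entry.

**Theorem 3.** *Fix $n$. Let $\tau$ be a statistic of real columns that takes finitely many values and satisfies (T1) and (T2). Suppose that (T3) fails for some atomless law. Then there is an atomless law $G$ such that, when all measurements are independent with law $G$, some attack has $\alpha\to0$ and $\beta\to1$ as $m\to\infty$.*

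*Proof.* Suppose that $x_1$ and $\tau(x,\ell)$ are dependent under some atomless $G$. The two hypotheses are then $m$-fold products of two different laws, and the claim follows from the law of large numbers. It remains to show that independence under every atomless law implies (T3).

By (T1) and (T2), this independence holds for every $x_i$. Take atomless $F$ and $G$, and let $\Pr_t$ refer to sampling from $(1-t)F+tG$. For $0<t<1$ and every value $y$,
$$\frac{d}{dt}\Pr\nolimits_t[\tau=y]=\sum_i\int\Pr\nolimits_t[\tau=y\mid x_i=z]\,(G-F)(dz)=0.$$
The probability is a polynomial in $t$, so it is constant on $[0,1]$. Thus $\tau$ has the same law $\pi$ under all atomless laws.

The function $g(x)=\Pr_\sigma[\tau(x,\sigma)=y]-\pi_y$ is therefore symmetric, and it integrates to zero against $G^{\otimes n}$ for every finite atomless measure $G$. Take $G=\sum_it_iF|_{A_i}$, for Borel sets $A_i$ and numbers $t_i\ge0$. The coefficient of $t_1\cdots t_n$ shows that $\int_{A_1\times\dots\times A_n}g\,dF^{\otimes n}=0$. Hence $g=0$ almost everywhere, which is (T3). ∎

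The last step is the classical completeness of order statistics [10, 17].

The t-test is not exact in the sense of (T3), but it comes close. As in [1], let $z_\alpha$ denote the upper $\alpha$-quantile of the standard Gaussian law.

**Theorem 4.** *Suppose that the biomarkers are independent and Gaussian, with the same law in both groups, and that the unrounded two-sided t-test p-values are published. Fix $\alpha\in(0,1)$. If $n\to\infty$ and $m/n^4\to\lambda\in(0,\infty)$, the power of the best attack satisfies*
$$z_\alpha+z_{1-\beta}\to2\sqrt\lambda.$$

*Proof.* Standardize one column and write it as $x=g\mathbf 1/\sqrt n+R\omega$. Here $g,R,\omega$ are independent, and $\omega$ is uniform on the unit sphere of $\mathbf 1^\perp$, a space of dimension $\nu=n-1$. The p-value is a one-to-one function of $|D|$, where $D=\langle\omega,u\rangle$. Moreover,
$$x_1=g/\sqrt n+\sqrt{1-1/n}\,RA,\qquad A=\langle\omega,v\rangle,$$
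for a unit vector $v\perp\mathbf 1$ with $t:=\langle u,v\rangle=\nu^{-1/2}$.

Let $Q_k$ be the orthonormal polynomials of the law of $A$. The Funk–Hecke formula and Laplace's integral for Gegenbauer polynomials give
$$\mathbb E\,Q_k(A)Q_l(D)=\mathbf 1_{k=l}\,\gamma_k,\qquad\gamma_k=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,\zeta\big)^k,$$
where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{\nu-1}$. From $\mathbb E\zeta^2=1/(\nu-1)$ and $\mathbb E\zeta^4=3/(\nu^2-1)$, we get
$$\gamma_2=0,\qquad\gamma_4=-\frac{2(\nu+4)}{\nu^2(\nu+1)}.$$
Put $V=t^2+(1-t^2)\zeta^2$. Since $\mathbb EV^6=O(n^{-6})$ and $\mathbb E(1-V)^{-2}=O(1)$,
$$\sum_{k\ge6,\ k\text{ even}}|\gamma_k|\le\mathbb E\frac{V^3}{1-V}=O(n^{-3}).$$

The density of $(A,|D|)$ relative to the product of its marginals is thus
$$\sum_{k\text{ even}}\gamma_kQ_k(A)Q_k(D)=1+\gamma_4Q_4(A)Q_4(D)+O_{L^2}(n^{-3}).$$
The likelihood ratio for one biomarker is the conditional expectation of this density given $(x_1,|D|)$, under the product law.

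Now $\sqrt\nu A-x_1\to0$ in every $L^p$ with $p<\infty$. Hence $Q_4(A)-H(x_1)\to0$ in $L^2$, where $H$ is the normalized fourth Hermite polynomial. The likelihood ratio is therefore $1-2n^{-2}\Xi$, with
$$\Xi=H(x_1)Q_4(D)+o_{L^2}(1).$$
Under $H_0$, we have $\mathbb E\Xi=0$ and $\mathbb E\Xi^2\to1$. The variables $\Xi^2$ are uniformly integrable, because $H(x_1)Q_4(D)$ has bounded fourth moment.

By Lindeberg's theorem and the expansion of the logarithm, the log-likelihood ratio of the whole table converges to $N(-2\lambda,4\lambda)$ under $H_0$. By Le Cam's third lemma [23, Chapter 6], it converges to $N(2\lambda,4\lambda)$ under $H_1$. The Neyman–Pearson lemma completes the proof. ∎

## 4. MEMBERSHIP PROTECTION

This section shows that, for exact tests, effects and dependence are the only sources of leakage. We then compare the bound with the attacks and apply it to hiding.

### 4.1 Analytical Results

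**Theorem 5.** *Let the population be arbitrary. Suppose that each $\tau_j$ is an exact two-sided test for $F_j$ with at most $B$ values. Then, for every $m$ and every $q\in[0,1/2]$,*
$$\mathcal L_q\le C\Lambda\,\frac{m_{\rm eff}+qm}{n}\tag{6}$$
*with $\Lambda=B$. If $B\le n^3$, then (6) also holds with $\Lambda=\ln^2n$.*

The proof has three steps. Revealing a fraction $\eta$ of a column gives information only of order $\eta^2$ about its p-value. Effects and dependence act like the revelation of a further fraction. Finally, these estimates can be added over the biomarkers, with a different fraction revealed for each.

For the first two steps, fix one test $\tau$ and omit the index $j$. For $y$ in the support of $\pi$, let $f^y(x)=\mathbf 1[\tau(x,\ell)=y]/\pi_y$, viewed in $L^2(F^{\otimes n})$. Define
$$W_k=\sum_y\pi_y\sum_{|T|=k}\|f^y_T\|_2^2,\qquad\Psi(\eta)=\sum_{k=0}^nW_k\eta^k.$$
By (T1) and (T3), each $f^y$ has mean one. Hence $W_0=1$ and $\Psi(1)\le B$.

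We treat both versions of the theorem together. Put $\eta_0=1$ when $\Lambda=B$, and $\eta_0=1/(12\ln n)$ when $\Lambda=\ln^2n$.

**Lemma 1.** *For $0\le\eta\le\eta_0$, we have $\Psi(\eta)-1\le C\Lambda\eta^2$.*

*Proof.* Let $x\sim F^{\otimes n}$, and let $\sigma$ be an independent uniform balanced vector. Write $P(y\mid\cdot)$ for the conditional probability that $\tau(x,\sigma)=y$.

Two balanced vectors that agree on a set $S$ differ by a permutation of its complement. By (T1), it follows that
$$P(y\mid x_S,\sigma)=P(y\mid x_S,\sigma_S).\tag{7}$$
By (T2) and (T3), $P(y\mid x,\sigma_i)=\pi_y$ for every $i$. With (7), this gives $\mathbb E[f^y\mid x_i]=1$, so $W_1=0$. Consequently,
$$\Psi(\eta)-1=\sum_{k\ge2}W_k\eta^k\le(\eta/\eta_0)^2\,\Psi(\eta_0).$$
This settles the case $\Lambda=B$.

In the other case, we must show that $\Psi(\eta_0)\le C$. Since $\Psi(\eta_0)\le n^3$, we may assume that $n$ is large. Let $S$ be an $\eta_0$-random set. By (T1), $\Psi$ does not depend on the choice of the balanced vector $\ell$. So (2), (7) and Jensen's inequality give
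$$\Psi(\eta_0)=\mathbb E\sum_y\frac{P(y\mid x_S,\sigma_S)^2}{\pi_y}\le\mathbb E\sum_y\frac{P(y\mid x,\sigma_S)^2}{\pi_y}.\tag{8}$$
We bound the right side for each fixed $x$ satisfying (T3). Call $(S,\sigma_S)$ *good* if $|S|\le n/2$ and $|\sum_{i\in S}\sigma_i|\le\sqrt n$, and *bad* otherwise.

*The bad part.* Fix a balanced $\sigma$. Then $\sum_{i\in S}\sigma_i=\sum_i\sigma_i(\mathbf 1_{i\in S}-\eta_0)$. For large $n$, Bernstein's inequality gives
$$\Pr\Big[\Big|\sum_{i\in S}\sigma_i\Big|>\sqrt n\Big]\le2\exp\Big(-\frac{n/2}{n\eta_0+\sqrt n/3}\Big)\le2n^{-3}.$$
Also, $\Pr[|S|>n/2]\le(4\eta_0)^{n/2}\le n^{-3}$. These bounds hold for every $\sigma$. Using $P(y\mid\cdot)^2\le P(y\mid\cdot)$, the bad part of (8) is at most
$$\sum_y\frac{\Pr[\text{bad},\ \tau(x,\sigma)=y]}{\pi_y}\le3Bn^{-3}\le3.$$

*The good part.* Let $U$ be the uniform law on the whole cube $\{\pm1\}^n$, and let $\mathcal B$ be the set of balanced vectors. Put
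$$A_y=\{\sigma\in\mathcal B:\tau(x,\sigma)=y\},\qquad g_y=\frac{\mathbf 1_{A_y}}{U(A_y)},\qquad r=\frac{U(\mathcal B\mid\sigma_S)}{U(\mathcal B)}.$$
Then $U(A_y)=\pi_yU(\mathcal B)\ge\pi_y/(n+1)$. The law of $\sigma_S$ has density $r$ with respect to its law under $U$, and
$$P(y\mid x,\sigma_S)/\pi_y=\mathbb E_U[g_y\mid\sigma_S]/r.$$

For a good pair, $U(\mathcal B\mid\sigma_S)$ is the probability that between $n/2$ and $n$ fair signs have a prescribed sum. That sum has the right parity and absolute value at most $\sqrt n$. By Stirling's formula, this probability and $U(\mathcal B)$ are both of order $n^{-1/2}$. Hence $r\ge1/C$.

By (2) and (3) on the cube, the good part of (8) is at most
$$C\sum_y\pi_y\,\mathbb E_S\big\|\mathbb E_U[g_y\mid\sigma_S]\big\|_2^2\le C\sum_y\pi_y\,U(A_y)^{-2\eta_0}\le C\big((n+1)B\big)^{2\eta_0}\le C.$$
The middle step uses the concavity of $z\mapsto z^{2\eta_0}$. ∎

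The next lemma allows the two groups to differ. It also gives the adversary arbitrary side information $O_i$ about each participant.

**Lemma 2.** *Let the pairs $(x_i,O_i)$, $1\le i\le n$, be independent, where $x_i$ has density $1+\ell_ih$ with respect to $F$. Suppose that $\operatorname{Var}\mathbb E[\phi(x_i)\mid O_i]\le\theta\operatorname{Var}\phi(x_i)$ for all $i$ and all square-integrable $\phi$. Then, with $\eta=nd^2+2\theta$,*
$$I\big(O;\tau(x,\ell)\big)\le e\,\big(\Psi(\eta)-1\big).$$

*Proof.* Define an operator on $L^2(F)$ by $K_i\phi=\mathbb E[\phi(x_i)\mid O_i]$. Write $\phi=\bar\phi+\phi_0$, where $\bar\phi=\int\phi\,dF$. Since $1+\ell_ih\le2$, we have $\operatorname{Var}\phi(x_i)\le2\|\phi_0\|_2^2$. Therefore
$$\begin{aligned}\mathbb E(K_i\phi)^2&\le\big(\bar\phi+\ell_i\langle h,\phi_0\rangle\big)^2+2\theta\|\phi_0\|_2^2\\&\le(1+1/n)\bar\phi^2+(1+n)d^2\|\phi_0\|_2^2+2\theta\|\phi_0\|_2^2\\&\le(1+1/n)\big(\bar\phi^2+\eta\|\phi_0\|_2^2\big).\end{aligned}$$
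In other words, $K_i^*K_i\preceq(1+1/n)N_\eta$, where $N_\eta$ fixes constants and multiplies mean-zero functions by $\eta$.

Inequalities between positive semidefinite operators are preserved by tensor products. By independence, $K=\bigotimes_iK_i$ is conditional expectation given $O$. Thus
$$\mathbb E\big(K(f^y-1)\big)^2\le(1+1/n)^n\sum_{T\ne\emptyset}\eta^{|T|}\|f^y_T\|_2^2.$$
Here $K(f^y-1)=\Pr[\tau=y\mid O]/\pi_y-1$. Multiplying by $\pi_y$ and summing over $y$ gives
$$\mathbb E\,\chi^2(P_{\tau\mid O}\,\|\,\pi)\le e\,(\Psi(\eta)-1).$$
Finally, $I(O;\tau)\le\mathbb E\,\mathrm{KL}(P_{\tau\mid O}\|\pi)\le\mathbb E\,\chi^2(P_{\tau\mid O}\|\pi)$. ∎

*Proof of Theorem 5.* Order the biomarkers so that $\kappa_1\ge\dots\ge\kappa_m$. For a $p$-random set $S$, define
$$J_j(p)=\mathbb E_S\,I(X^S;Y_1,\dots,Y_j),\qquad J_0=0.$$

*Convexity.* The function $J_j$ is a polynomial in $p$, with $J_j(0)=0$ and
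$$J_j'(p)=\sum_{i=1}^n\mathbb E_S\,I\big(X^i;Y_{\le j}\mid X^{S\setminus\{i\}}\big).\tag{9}$$
The profiles are independent, so $I(X^i;Y_{\le j}\mid X^A)=I(X^i;Y_{\le j},X^A)$ whenever $i\notin A$. This quantity is nondecreasing in $A$. Hence $J_j$ is convex, and
$$p\mapsto J_j(p)/p\quad\text{is nondecreasing on }(0,1].\tag{10}$$

*Adding one biomarker.* Fix $j$ and $p$. Let $O_i$ consist of $X^i_{-j}$, the indicator of $i\in S$, and also $X^i_j$ when $i\in S$. Then $O$ determines $S$, $X^S$ and $Y_{<j}$. Therefore
$$J_j(p)-J_{j-1}(p)=\mathbb E_S\,I(X^S;Y_j\mid Y_{<j})\le I(O;Y_j).$$
The pairs $(X^i_j,O_i)$ are independent, and
$$\operatorname{Var}\mathbb E[\phi(X^i_j)\mid O_i]\le\big(p+(1-p)\rho_j^2\big)\operatorname{Var}\phi(X^i_j).$$
Lemma 2 and the bound $H(Y_j)\le\ln B$ now give
$$J_j(p)-J_{j-1}(p)\le\min\Big\{\ln B,\ e\big(\Psi_j(nd_j^2+2\rho_j^2+2p)-1\big)\Big\}.\tag{11}$$

*Choosing the fractions.* Since $\mathcal L_q$ is continuous in $q$, we may assume that $q>0$. Put $\lambda_j=\kappa_j+2q$ and
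$$p_j=\begin{cases}\lambda_j&\text{if }4\lambda_j\le\eta_0,\\1&\text{otherwise.}\end{cases}$$
Then $1\ge p_1\ge\dots\ge p_m\ge2q$.

In the first case, $\kappa_j=\rho_j^2+nd_j^2$, so the argument of $\Psi_j$ in (11) at $p=p_j$ is at most $4\lambda_j$. Lemma 1 bounds the increment by $C\Lambda\lambda_j^2$. In the second case, the increment is at most $\ln B\le C\Lambda\eta_0\le C\Lambda\lambda_j$. In both cases,
$$\frac{J_j(p_j)-J_{j-1}(p_j)}{p_j}\le C\Lambda\lambda_j.$$

*Summation.* Put $p_0=1$. By (10), and because $p_j\le p_{j-1}$,
$$\frac{J_j(p_j)}{p_j}\le\frac{J_{j-1}(p_{j-1})}{p_{j-1}}+C\Lambda\lambda_j.$$
Summing over $j$ and applying (10) once more gives
$$\frac{J_m(2q)}{2q}\le\frac{J_m(p_m)}{p_m}\le C\Lambda\,(m_{\rm eff}+2qm).$$
Convexity gives $J_m'(q)\le J_m(2q)/q$. By (T1), the terms of (9) are equal within each of the two groups. Each term is therefore at most $(2/n)J_m'(q)$, which proves (6). ∎

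The theorem has a simple special case. Suppose that the biomarkers are independent within each group, that they have continuous laws, and that only $k$ of them are associated with the disease. Then the full Wilcoxon table gives an advantage of $O(\ln n\sqrt{k/n})$, however large $m$ is.

Balance and two-sidedness are what give $W_1=0$. An unbalanced study can meet the first condition by setting aside randomly chosen members of its larger group. The guarantee does not cover a table published together with means or directions of effect. The term $qm$ also shows that the bound depends on $m$ again once the adversary holds other participants' profiles.

### 4.2 Tightness

Prescribe bounds $\bar\rho_j,\bar d_j\in[0,1]$, and put $\bar m=\sum_j\min\{1,\bar\rho_j^2+n\bar d_j^2\}$. The *worst-case advantage* is the supremum of $\beta-\alpha$ over positions, over attacks that use no other profiles, and over populations with real atomless marginals satisfying $\rho_j\le\bar\rho_j$ and $d_j\le\bar d_j$.

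**Corollary 1.** *Let $n\to\infty$. The worst-case advantage against the full two-sided Wilcoxon table tends to zero if $\bar m=o(n/\ln^2n)$. Against the list of biomarkers that this test finds significant at 5%, it tends to zero if $\bar m=o(n)$. For both releases, it stays bounded away from zero if $\bar m/n\to\infty$.*

*Proof.* The first two claims follow from (1) and Theorem 5, with $\Lambda=\ln^2n$ and $\Lambda=2$ respectively.

For the last claim, put $\varepsilon=(n/\bar m)^{1/4}\to0$. At least one of $\sum_j\bar\rho_j^2$ and $\sum_j\min\{1,n\bar d_j^2\}$ is at least $\bar m/2$. In the first case, apply Theorem 2 with $a_j=\varepsilon\bar\rho_j$. In the second, apply Theorem 1 with $a_j=\varepsilon\min\{1,\sqrt n\,\bar d_j\}$.

In both cases $|a|^2/n\ge\frac12\sqrt{\bar m/n}\to\infty$, and for large $n$ the population satisfies the prescribed bounds. The required curvature and sensitivity of the 5% Wilcoxon test were noted in Section 3.2. ∎

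### 4.3 Hiding Mechanism

We return to the defense of [1], and now hide p-values in place of means. Each biomarker is retained independently with probability $\theta$. The adversary is told which ones were retained.

**Corollary 2.** *Suppose that both groups have continuous marginals and a Gaussian copula with correlation matrix $\Sigma\succeq\lambda I$, where $\lambda>0$. If the two-sided Wilcoxon p-values of the retained biomarkers are published, then*
$$\mathcal L\le\frac{C\ln^2n}{n}\Big(\theta\sum_j\min\{1,nd_j^2\}+\frac{\theta^2}{\lambda}\sum_{j\ne k}\Sigma_{jk}^2\Big).$$

*Proof.* Fix the retained set $R$. The release depends on $X^i$ only through its coordinates in $R$, so we may apply Theorem 5 to the population restricted to $R$.

Maximal correlation is unchanged by invertible transformations of the coordinates. With $R'=R\setminus\{j\}$, the restricted population therefore has
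$$\rho_j^2=\Sigma_{jR'}\Sigma_{R'R'}^{-1}\Sigma_{R'j}\le\lambda^{-1}\sum_{k\in R'}\Sigma_{jk}^2.$$
Averaging over $R$ gives the claim. ∎

The dependence charge falls with $\theta^2$. Suppose that there are no effects, that $\lambda$ is constant and that the sums $\sum_k\Sigma_{jk}^2$ are bounded. Then the leakage vanishes whenever $\theta m=o(\sqrt{mn}/\ln n)$.

By comparison, the exact case means of any fixed $k$ nondegenerate Gaussian biomarkers carry $-\frac k2\ln(1-2/n)$ nats about each case, whatever their correlations. For means, vanishing leakage thus requires $k=o(n)$.

## 5. RELATED WORK

We first review attacks, then defenses, and then the sources of our techniques.

Homer et al. [12] introduced membership inference on genomic summaries, and Sankararaman et al. [22] derived the power of the likelihood-ratio attack. Backes et al. [1] state a threshold of $m\approx n^2$ for exact Gaussian means. Their derivation replaces the average of the other $n-1$ profiles by the population mean. Without this step the threshold is $m\approx n$; see [9, Appendix A]. Dwork et al. [7], building on [4], attack arbitrarily perturbed means. Theorem 1 adapts their correlation argument to mechanisms that report only two-sided significance.

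Wang et al. [25] attack published p-values together with published linkage statistics, and Craig et al. [5] discuss the risks of sharing different genomic summaries. Oakley et al. [19] design Bayesian attacks for populations with dependent features. To our knowledge, no earlier work bounds the leakage of unperturbed p-values for arbitrary populations without a charge for every p-value.

Most defenses add noise, including differentially private association statistics [13] and permutation tests [15]. The closest analogues of our result are the sparse vector technique [6] and private multiple testing [8], whose cost is governed by the number of discoveries. They resist a stronger adversary and need no condition on dependence. However, they perturb the tests and do not publish the p-values of the other biomarkers.

The idea that randomness in the data can replace added noise appears in noiseless privacy [3], coupled-worlds privacy [2] and Gaussian membership inference privacy [16]. Our guarantee is of this kind. The general entropy bound for a table with $B$ values per entry is $\mathcal L\le2m\ln B/n$. Up to logarithmic factors, Theorem 5 replaces $m$ by $m_{\rm eff}$ in that bound.

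The use of hypercontractivity in Lemma 1 follows Kahn, Kalai and Linial [14]. The tensorization in Lemma 2 is in the spirit of Witsenhausen [26]. The monotonicity (10) is a form of Han's inequality [11], and information revealed by random subsets is central to Samorodnitsky's work [21]. The fact that unsigned observations carry no first-order information is familiar from phase retrieval [18].

## 6. CONCLUSION AND FUTURE WORK

In a balanced study with independent participants, the leakage of exact two-sided p-values to an adversary who holds only the victim's profile is bounded in terms of the effects and the dependence in the data. For the Wilcoxon table, the worst-case threshold is $m_{\rm eff}\approx n$, up to a factor $\ln^2n$. For independent biomarkers, no mechanism with comparable local power has a substantially better worst-case threshold. We have not optimized constants or evaluated the bounds on data.

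Three questions remain open. First, the bound is tight over populations with prescribed effects and maximal correlations, but a particular population may leak much less. A sharp answer for each correlation structure would be useful. Second, Theorem 2 does not cover mechanisms that estimate and remove a shared factor, and these may reduce the dependence charge. Finally, it would be valuable to know which further assumptions turn our average guarantee into one for every individual profile.

## 7. REFERENCES

[1] M. Backes, P. Berrang, M. Humbert, and P. Manoharan. Membership privacy in microRNA-based studies. In *CCS*, 2016.

[2] R. Bassily, A. Groce, J. Katz, and A. Smith. Coupled-worlds privacy: Exploiting adversarial uncertainty in statistical data privacy. In *FOCS*, 2013.

[3] R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, and A. Thakurta. Noiseless database privacy. In *ASIACRYPT*, 2011.

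[4] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

[5] D. W. Craig et al. Assessing and managing risk when sharing aggregate genetic variant data. *Nature Reviews Genetics*, 12, 2011.

[6] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9, 2014.

[7] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In *FOCS*, 2015.

[8] C. Dwork, W. Su, and L. Zhang. Differentially private false discovery rate control. *Journal of Privacy and Confidentiality*, 11, 2021.

[9] M. Haghifam, A. Smith, and J. Ullman. The sample complexity of membership inference and privacy auditing. arXiv:2508.19458, 2025.

[10] P. R. Halmos. The theory of unbiased estimation. *Annals of Mathematical Statistics*, 17, 1946.

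[11] T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 36, 1978.

[12] N. Homer et al. Resolving individuals contributing trace amounts of DNA to highly complex mixtures using high-density SNP genotyping microarrays. *PLoS Genetics*, 4, 2008.

[13] A. Johnson and V. Shmatikov. Privacy-preserving data exploration in genome-wide association studies. In *KDD*, 2013.

[14] J. Kahn, G. Kalai, and N. Linial. The influence of variables on Boolean functions. In *FOCS*, 1988.

[15] I. Kim and A. Schrab. Differentially private permutation tests. arXiv:2310.19043, 2023.

[16] T. Leemann, M. Pawelczyk, and G. Kasneci. Gaussian membership inference privacy. arXiv:2306.07273, 2023.

[17] E. L. Lehmann and C. Stein. On the theory of some non-parametric hypotheses. *Annals of Mathematical Statistics*, 20, 1949.

[18] M. Mondelli and A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. arXiv:1708.05932, 2017.

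[19] L. Oakley, S. Stites, C. Moy, S. Holtzen, A. Oprea, and M. Gaboardi. A Bayesian approach to membership inference for statistical release. arXiv:2605.30203, 2026.

[20] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[21] A. Samorodnitsky. On the entropy of a noisy function. *IEEE Transactions on Information Theory*, 62, 2016.

[22] S. Sankararaman, G. Obozinski, M. I. Jordan, and E. Halperin. Genomic privacy and limits of individual detection in a pool. *Nature Genetics*, 41, 2009.

[23] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[24] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[25] R. Wang, Y. F. Li, X. Wang, H. Tang, and X. Zhou. Learning your identity and disease from research papers: Information leaks in genome wide association study. In *CCS*, 2009.

[26] H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 28, 1975.
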